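# A Short Proof of the Runtime Bound for EA+RL with Restarts on the Jump Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EA+RL method lets a Q-learning agent decide which of several objectives random local search should optimize. Antipov and Buzdalova showed that, with two auxiliary objectives and a restart rule, it optimizes the JUMP function in $O(n^2\log n/l)$ expected iterations. We give a short, self-contained proof for the same algorithm and all $1\le l\le n/2-1$, that is, whenever JUMP is not the needle function. One deterministic potential argument replaces their analysis of phases and restart scenarios, and no drift theorem is used. The proof works for every constant learning rate $\alpha\in(0,1]$ and discount factor $\gamma\in(0,1)$, whereas the earlier one needs $2\alpha(1-\gamma)>1$. We also show that the bound is tight in this setting.**

## I. INTRODUCTION

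Auxiliary objectives can lead a search heuristic across regions where the target objective gives no guidance. The EA+RL method [3] uses reinforcement learning to choose among them during the optimization. Its analysis is complicated by the agent's memory: the next step depends on a whole table of learned values.

### A. EA+RL on the JUMP Function

Antipov and Buzdalova [1] analysed EA+RL on JUMP with two auxiliary objectives. The method can get stuck in the local optimum, so they added restarts and obtained the bound $O(n^2\log n/l)$ [1, Theorem 5]. Their proof splits a run into three phases. It shows that, if $2\alpha(1-\gamma)>1$, each nonzero state is visited at most five times in the second phase. It then combines multiplicative drift [4] and its tail bounds with an analysis of restart scenarios.

Bendahi, Fradin and Lerasle [2] changed the rewards and the auxiliary objectives. Under conditions on the parameters, they obtained $\Theta(n^2/l^2+n\log n)$ without restarts. They also use a five-visit argument, and their result concerns a different algorithm. We know of no other proof of the theorem of [1].

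### B. Research Question

Can the runtime be bounded without following what the agent learns in each state? We show that it can. Let $s$ be the current state and $V(s)$ the largest table entry for this state. By the update rule, the quantity
$$s+V(s)-\frac1\alpha\sum_{u,f}Q(u,f)$$
grows by exactly $(1-\gamma)V(s')$ when the state changes to $s'$, and it does not decrease otherwise. It is also bounded from above, so the algorithm cannot keep returning to states from which it has already made progress. A weighted version of this quantity bounds the length of a run, whether the run succeeds or fails.

Charging steps to the change in the sum of all Q-values goes back to Koenig and Simmons [5], who studied deterministic goal-directed tasks. We adapt their idea to discounted rewards and random waiting times. From [1] we take three observations: the target objective keeps a nonnegative value, the local optimum can be left only twice, and the first exit from the plateau fixes the objective used there. Arguments like the last one also appear in [2, Lemmas 4 and 5]. Everything we use is proved below.

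Section II defines the algorithm and the objectives. Section III proves three lemmas about EA+RL, and Section IV derives the runtime bound. Section V compares the result with [1].

## II. PROBLEM STATEMENT

### A. Algorithm Description

There are three objectives on $\{0,1\}^n$: the target $J$ and the auxiliary objectives $L$ and $R$. The algorithm keeps a string $x$, initially all zeros, and a table $Q(s,f)$, initially zero. Its *state* is $s=J(x)$, and we write $V(s)=\max_f Q(s,f)$. Until the optimum is found, it repeats the following iteration.

1. Choose $f$ uniformly among the objectives with $Q(s,f)=V(s)$.
2. Obtain $y$ from $x$ by flipping a uniformly random bit. Replace $x$ by $y$ if $f(y)\ge f(x)$.
3. With the new state $s'$ and the *reward* $r=s'-s$, set
$$Q(s,f)\leftarrow(1-\alpha)V(s)+\alpha\bigl(r+\gamma V(s')\bigr).\tag{1}$$

This is the usual Q-learning update, since the chosen entry equals $V(s)$. The parameters $\alpha\in(0,1]$ and $\gamma\in(0,1)$ are constants. The *runtime* is the number of iterations.

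An iteration is a *move* if $s'\ne s$. A *visit* to $s$ is a maximal sequence of consecutive iterations that start in state $s$. Row $s$ of the table changes only during visits to $s$.

### B. Definition of Objectives

Let $|x|$ be the number of ones in $x$. Fix an integer $l$ with $1\le l\le n/2-1$ and put $h=n-l-1$. Each objective equals $|x|$ on the range given below and is zero elsewhere:

- $J$ (JUMP): $l<|x|\le h$ or $|x|=n$;
- $L$ (LEFTBRIDGE): $|x|\le l$;
- $R$ (RIGHTBRIDGE): $|x|>h$.

Before the optimum is found, the possible states are $0$, the *interior* states $l<s<h$, and the local optimum $h$. State $0$ consists of the *left plateau* $|x|\le l$ and the *right plateau* $h<|x|<n$. The definitions give the following acceptance rules.

- On the left plateau, $J$ and $R$ accept every flip. The objective $L$ accepts only flips of zeros, and it accepts nothing at $|x|=l$.
- In an interior state, every objective accepts the flip of a zero.
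- In state $h$, both $L$ and $R$ accept every flip, and $J$ accepts none.
- On the right plateau, $J$ accepts every flip and $R$ accepts exactly the flips of zeros.

We write $H_n=\sum_{i=1}^n1/i$. All asymptotic bounds are uniform in $l$.

## III. RUNTIME ANALYSIS OF EA+RL

In this section there are no restarts. All statements refer to the time before the optimum is found.

### A. Values in the Table

**Lemma 1** (Table entries).

*(a) We have $V(s)\ge0$ for all $s$, and an update with reward $r$ writes a value of at least $\alpha r$.*

*(b) We have $V(s)\le h-s$ for all $s$, and there are at most two moves from $h$.*

*(c) Suppose that the first move from $s$ uses $f$, and that $s=0$ or $f=J$. Then $f$ is chosen in all later iterations in state $s$. We say that $f$ is locked in $s$.*

*Proof:* (a) The objective $J$ never earns a negative reward. By (1) and induction, $Q(s,J)\ge0$ for all $s$. Hence $V\ge0$, and (1) is at least $\alpha r$.

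(b) The bound holds initially. It is preserved by (1), because
$$r+\gamma V(s')\le s'-s+\gamma(h-s')\le h-s.$$
The last inequality is strict for $s'<h$. Thus $V(h)=0$, and a move from $h$ writes a negative entry, which is never chosen again. Only $L$ and $R$ can make such a move.

(c) Row $s$ is zero until the first move from $s$. Every move from $s$ that uses $f$ has positive reward, so by (a) it writes a positive value. Any other iteration in $s$ that uses $f$ multiplies $Q(s,f)$ by $1-\alpha+\alpha\gamma>0$. So after the first move, $Q(s,f)$ remains the only positive entry of its row. ∎

### B. The Potential Argument

Let $K=1/(1-\gamma)$. Let $A_s$ be the sum, over all visits to $s$ so far, of the value $V(s)$ at the start of the visit.

**Lemma 2** (Potential lemma). *At all times, $\sum_s A_s/(n-s)=O(K^3\log n)$, with an absolute implied constant.*

*Proof:* For $0\le i\le h$ define
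$$w(i)=\frac1{n+K-\max\{i,l\}},\qquad W(i)=\sum_{j=0}^{i-1}w(j).$$
Since $l\le n/2$, we have
$$\frac1{(K+1)(n-i)}\le w(i)\le\frac2{n-i},\qquad W(h)\le2H_n.\tag{2}$$
With $s$ the current state and $u$ ranging over states, let
$$\Phi=W(s)+w(s)V(s)-\frac1\alpha\sum_{u<h}w(u)\sum_fQ(u,f).$$

Initially $\Phi=0$. Moreover, $\Phi=O(\log n)$ at all times. Indeed, the first two terms sum to at most $2H_n+2$, by (2) and Lemma 1(b). Rewards in states $u<h$ are at least $-1$, except in state $l+1$, where they are at least $-(l+1)$. By Lemma 1(a), the last term therefore contributes at most $3W(h)+3(l+1)w(l+1)\le6H_n+6$.

We now compute the change $\Delta\Phi$ in one iteration.

*No move.* The chosen entry decreases by $\delta=\alpha(1-\gamma)V(s)\ge0$, and $V(s)$ decreases by at most $\delta$. If $s=h$, then $\delta=0$. In either case $\Delta\Phi\ge w(s)(\delta/\alpha-\delta)\ge0$.

*A move from $s<h$ to $s'$.* The chosen entry changes by $\alpha(s'-s+\gamma V(s')-V(s))$, so
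$$\Delta\Phi=\bigl[W(s')-W(s)-w(s)(s'-s)\bigr]+\bigl(w(s')-\gamma w(s)\bigr)V(s').$$
The square bracket is nonnegative because $w$ is nondecreasing. The move lowers $\max\{s,l\}$ by at most one, so $w(s)\le(1+1/K)w(s')$. As $\gamma=1-1/K$, we get
$$\Delta\Phi\ge K^{-2}w(s')V(s').$$

*A move from $h$ to $s'$.* Row $h$ is not in the sum and $V(h)=0$. Hence $\Delta\Phi\ge w(s')V(s')-W(h)$. There are at most two such moves.

Every visit is entered by a move, except the first one, which starts with $V(0)=0$. Summing over all iterations gives
$$K^{-2}\sum_sw(s)A_s\le\Phi+2W(h)=O(\log n).$$
The claim follows from (2). ∎

### C. Time Spent on the Plateaus

A *final climb* is a visit to state $0$ on the right plateau with $R$ locked in $0$. It never returns to $h$.

**Lemma 3** (Plateaus). *The first visit to $0$ has expected length at most $6l+9$. Given the past, every later visit to $0$ that is not a final climb has expected length at most $2(l+1)$.*

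*Proof:* Consider the left plateau. Let $p_i$ and $q_i$ be the probabilities that $|x|$ increases and decreases from $i$, and let $t_i$ be the expected time to get from $i$ to $i+1$. Conditioning on the first step gives
$$t_i=\frac{1+q_it_{i-1}}{p_i},\qquad q_0=0.$$

During the first visit, objectives are chosen uniformly. For $i<l$ we have $p_i\ge1/2$ and $q_i\le1/3$, so $t_i\le6$ by induction. Also $p_l\ge1/3\ge q_l$, so $t_l\le9$. Summing gives the first claim.

The first visit can only be ended by $J$ or $R$, and that objective is then locked in $0$. In a later visit on the left plateau, every flip is therefore accepted. Thus $p_i\ge1/2\ge q_i$ and $t_i\le2+t_{i-1}$. The visit starts at $|x|=l$, so its expected length is $t_l\le2(l+1)$.

On the right plateau with $J$ locked, the number of zeros performs the same walk. Finding the optimum can only end that visit earlier. ∎

## IV. EA+RL WITH RESTARTS

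The modification in [1] resets both $x$ and $Q$ when the state has not changed for
$$m=\lceil(c+1)n(\ln n+1)\rceil$$
consecutive iterations. There $c=3.85$; we allow any constant $c\ge0$.

**Theorem 1** (Runtime with restarts). *For all constants $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $c\ge0$, and all $1\le l\le n/2-1$, the expected runtime of EA+RL with restarts is $O(n^2\log n/l)$.*

A *run* lasts from an initialization until a restart or the discovery of the optimum. It is an initial segment of the process of Section III in which every visit has at most $m$ iterations. Let $\tau$ be its length and $p$ the probability that it finds the optimum.

### A. Length of a Run

**Lemma 4.** $E[\tau]=O(n\log n)$.

*Proof:* Take the values $A_s$ at the end of the run. There are at most three visits to $h$, one first visit to $0$, and at most one final climb. Together they take at most $5m$ iterations.

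Every other visit to $0$ starts with $V(0)\ge\alpha(l+1)$, because the previous move from $0$ earned at least $l+1$. So there are at most $A_0/(\alpha(l+1))$ such visits. By Lemma 3, their expected total length is at most $2E[A_0]/\alpha$.

For an interior state $s$, let $U_s$ be the number of moves from $s$ to $s+1$. Each of them, except possibly the last, is followed by another visit to $s$, which starts with $V(s)\ge\alpha$. Hence $U_s\le1+A_s/\alpha$. Given the past, each iteration in $s$ is such a move with probability $(n-s)/n$. The expected time spent in $s$ is therefore $nE[U_s]/(n-s)$.

Adding these bounds and applying Lemma 2, we get
$$E[\tau]\le5m+nH_n+\frac{2n}\alpha\,E\Bigl[\sum_s\frac{A_s}{n-s}\Bigr]=O(n\log n).\qquad∎$$

### B. Probability of Success

**Lemma 5.** $p=\Omega(l/n)$.

*Proof:* By Lemma 3 and Markov's inequality, the first visit ends without a restart with probability $1-o(1)$. The objectives $J$ and $R$ act identically during this visit. So the run reaches state $l+1$ with $R$ locked in $0$ with probability $1/2-o(1)$.

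If $l+1<h$, the next iteration chooses $J$ and flips a zero with probability at least $1/6$. This locks $J$ in $l+1$ and closes the way back to the left plateau. Since $\tau$ is almost surely finite, the run then reaches $h$ unless it restarts in an interior state.

An interior string has at least three zeros. Given the past, an interior visit therefore causes a restart with probability at most $(1-3/n)^m\le n^{-3}$. There are at most $\tau$ visits, so a union bound gives total probability at most $E[\tau]n^{-3}=o(1)$. Thus, whether or not $l+1<h$,
$$\Pr[\text{the run reaches }h\text{ with }R\text{ locked in }0]\ge\tfrac1{12}-o(1).\tag{3}$$

On first reaching $h$, its row is zero. With probability $\frac23\cdot\frac{l+1}n$, the next iteration chooses $L$ or $R$ and flips a zero, which starts a final climb. The climb fails only if one of the $l$ remaining zeros is never selected in $m$ iterations. This has probability at most $le^{-m/n}\le1/2$. Hence $p\ge(\frac1{36}-o(1))\frac{l+1}n$.

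For the finitely many small $n$, it suffices that $p>0$. This holds because a run may choose $R$ and flip a zero $n$ times in a row. ∎

### C. Expected Runtime

*Proof of Theorem 1:* Runs are independent and identically distributed, and the $k$-th run is started with probability $(1-p)^{k-1}$. By Lemmas 4 and 5, the expected runtime is $E[\tau]/p=O(n^2\log n/l)$. ∎

## V. COMPARISON WITH THE EARLIER RESULTS

The remarks in this section are not needed for the proof.

*Learning parameters.* Our upper bound depends on $\alpha$ and $\gamma$ only through $K^3/\alpha$. Under the condition $2\alpha(1-\gamma)>1$ of [1], this quantity is less than $8$. The bound is therefore uniform over that whole range.

*Range of $l$.* The range $l\le\lfloor(n-1)/2\rfloor$ written in [1] contains one more case: $n$ odd and $l=(n-1)/2$. Then JUMP is the needle function, which the discussion in [1] intends to exclude, and the bound is false. Indeed, the table stays zero. For $3n/4\le|x|<n$, the value $|x|$ increases with probability at most $1/4$ and decreases with probability at least $1/2$. By the gambler's ruin formula, each excursion into this region reaches the optimum with probability $2^{-\Omega(n)}$, so the expected runtime is exponential.

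*Unsuccessful runs.* Lemma 5 of [1] bounds these runs through one scenario, taken to be the longest. However, a run with $J$ locked in $0$ may return from the right plateau with $V(0)\ge\alpha h$ and then descend to the left plateau. For $l=1$ and large $n$, the fall from $l+1$ then writes a positive entry, so the objective responsible is not ruled out as it is in the second phase. Lemma 2 covers such runs without a separate case.

*Success without restarts.* In the setting of Theorem 1, we also recover the claim of [1] that the unmodified method succeeds in polynomial time with probability $\Omega(l/n)$. By (3) and Markov's inequality, it reaches $h$ with $R$ locked in $0$ within $24E[\tau]$ iterations with probability at least $1/24-o(1)$. The last step of Lemma 5 takes at most $m+1$ further iterations, so $O(n\log n)$ iterations suffice.

*Tightness.* A successful run must leave $h$ by flipping a zero. There are at most two moves from $h$, and each flips a one with conditional probability $h/n\ge1/2$. Hence $1-p\ge(h/n)^2\ge1/4$ and $p\le2(l+1)/n$. The expected number of unsuccessful runs is thus $(1-p)/p\ge n/(8(l+1))$, and each takes at least $m$ iterations. In the setting of Theorem 1, the expected runtime is therefore $\Theta(n^2\log n/l)$.

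## VI. CONCLUSION AND FUTURE WORK

The bound of Antipov and Buzdalova follows from one potential function, one recurrence for the plateaus, and one favourable event of probability $\Omega(l/n)$. We did not try to match the explicit constants in their intermediate estimates.

The identity behind Lemma 2 uses only greedy selection and the fact that the reward is the change of the state. It may therefore be useful for EA+RL on other functions. It would also be interesting to extend it to agents that explore at random.
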